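# Practical sample-and-hold stabilization under optimizers of fixed accuracy: a sharp threshold for dimension-independent tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for inf-convolution feedback under approximate optimizers requires the optimization error to shrink with the sampling period. This work studies when one fixed accuracy suffices for all small periods. An optimizer is called $k$-consistent if its answers at any $k$ states cannot be improved by permuting them. Let the control Lyapunov function have Lipschitz constant $L$ and decay rate $w$, and let the system speed be at most $M$. If $w>LM\sin(\pi/k)$, then $k$-consistent optimizers practically stabilize the system with tolerances independent of the sampling period and the dimension. If $w<LM\sin(\pi/k)$, no such tolerances exist. The counterexamples are integrators with convex input constraints. For $k\ge3$, their dimension grows as the tolerance on the control action decreases. For driftless systems with inputs in a Euclidean ball, $k=3$ suffices at every decay rate, whereas $k=2$ fails already in dimension three.

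## I. Introduction

Brockett's obstruction [1] rules out continuous static stabilizers for many controllable systems. Clarke et al. [2] overcame it with a discontinuous sample-and-hold feedback, computed from the inf-convolution of a non-smooth control Lyapunov function (CLF). This feedback requires solving two optimization problems at each sample.

Osinenko, Beckenbach and Streif [3] allowed both problems to be solved approximately. They proved practical stability under a uniform differentiability assumption on the CLF. Weaker regularity and further uncertainties were considered in [4], [5]. The tolerances in [3] do not involve the dimension. However, the error in the inf-convolution must be at most $\delta w/20$, where $\delta$ is the sampling period and $w$ the decay rate. A given numerical routine therefore loses its guarantee when the sampling is made faster.

A similar effect is known for measurement errors, whose rejection under arbitrarily fast sampling is tied to the existence of a smooth CLF [6]. The usual remedies are a lower bound on the sampling period [7], an internal model [8] and hysteresis [9]. The present work keeps the feedback static. It determines how consistent the answers of the optimizer must be with one another for the link between accuracy and sampling to disappear.

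Section II fixes the setting, Section III describes the contributions and Section IV contains the theorems. A discussion and a case study follow. Technical lemmas are proved in the Appendix.

*Notation*: $|\cdot|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ the real scalar product and $\|\cdot\|$ the $L^2$ norm. The closed ball of radius $R$ at $x$ is $\mathcal B_R(x)$, and $\mathcal B_R:=\mathcal B_R(0)$. Throughout, $\theta:=\pi/k$ and, for $k\ge3$, $c:=\tan\theta\le\sqrt3$.

## II. Preliminaries

Consider the sample-and-hold system
$$\dot x=f(x,u_j),\qquad t\in[j\delta,(j+1)\delta],\qquad x_j:=x(j\delta),\tag{SH}$$
where $x\in\mathbb R^n$, $u_j\in\mathbb U$, the set $\mathbb U$ is compact and $f$ is continuous. Write $D_\vartheta V(x):=\liminf_{h\to0^+}(V(x+h\vartheta)-V(x))/h$.

**Assumption 1.** The function $V:\mathbb R^n\to[0,\infty)$ is $L$-Lipschitz. The field $f$ is $L_f$-Lipschitz in $x$, and $|f|\le M$. For some $0<w\le LM$ and $0<\ell_0<\ell_1$,
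$$\inf_{\vartheta\in\overline{\mathrm{co}}f(x,\mathbb U)}D_\vartheta V(x)\le-w\quad\text{whenever }\ell_0\le V(x)\le\ell_1.\tag{Dec}$$

The numbers $L,M,L_f,w,\ell_0,\ell_1$ are called the *data*. Remark 1 reduces the usual locally Lipschitz setting to this one.

For $0<\alpha<1$, put $\beta:=\alpha^{-2}$ and
$$\varphi(x,y):=V(y)+\tfrac\beta2|y-x|^2,\qquad V_\alpha(x):=\min_y\varphi(x,y).$$
An *$\varepsilon$-optimizer* is a map $y:\Omega\to\mathbb R^n$, defined on an open convex set $\Omega\supset\{V\le\ell_1\}$, such that
$$\varphi(x,y(x))\le V_\alpha(x)+\varepsilon.$$
Set $\zeta(x):=\beta(x-y(x))$ and $\zeta_j:=\zeta(x_j)$. As in [3], the *InfC-feedback* applies any $u_j\in\mathbb U$ with
$$\langle\zeta_j,f(y(x_j),u_j)\rangle\le\min_{u\in\mathbb U}\langle\zeta_j,f(y(x_j),u)\rangle+\eta.\tag{1}$$

The inequality $V_\alpha(x')\le\varphi(x',y(x))$ gives
$$V_\alpha(x')\le V_\alpha(x)+\varepsilon+\langle\zeta(x),x'-x\rangle+\tfrac\beta2|x'-x|^2.\tag{2}$$
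Since $V_\alpha(x)=\min_d\big(V(x+d)+\frac\beta2|d|^2\big)$, the function $V_\alpha$ is $L$-Lipschitz and
$$V-\tfrac12\alpha^2L^2\le V_\alpha\le V.\tag{3}$$

## III. Work aim and contributions

If (2) is applied once per sample, each step gains about $\delta w$ and loses $\varepsilon$. The aim is to find out when these losses do not accumulate.

**Definition 1.** An optimizer is *$k$-consistent*, $k\ge2$, if for all $z_1,\dots,z_k\in\Omega$, with $z_{k+1}:=z_1$,
$$\sum_{i=1}^k\varphi(z_i,y(z_i))\le\sum_{i=1}^k\varphi(z_{i+1},y(z_i)).$$

The values of $V$ cancel, and the condition becomes
$$\sum_{i=1}^k\langle y(z_i),z_i-z_{i+1}\rangle\ge0.\tag{4}$$
This is the classical property of *$k$-cyclic monotonicity*. It involves only the inputs and outputs of the routine. Exact optimizers have it for every $k$. Conversely, by Rockafellar's theorem [10], (4) means that any $k$ answers are exact minimizers for some function in place of $V$.

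Points may repeat in (4), so a $k$-consistent optimizer is monotone:
$$\langle\zeta(z)-\zeta(x),z-x\rangle\le\beta|z-x|^2.\tag{5}$$
In particular, it is continuous almost everywhere [11], and hence measurable.

The difficulty is that (4) constrains only $k$ states at a time, while a trajectory may circle through arbitrarily many samples as $\delta\to0$. The contributions are as follows.

- If $w>LM\sin(\pi/k)$, fixed tolerances suffice for all small $\delta$ in every dimension (Theorem 1).
- For tolerances independent of the dimension, the constant $\sin(\pi/k)$ cannot be lowered. Below it, the requirement $\varepsilon=O(\delta)$ of [3] is of optimal order (Theorem 2 and Remark 2).
- For driftless systems with inputs in a Euclidean ball, the least sufficient order is exactly three (Theorems 2 and 3).

The link between (4) and the angle $\pi/k$ for matrices, including the rotation example, is due to Asplund [12]. Representations of $k$-cyclically monotone fields were studied in [13], and the relation of cyclic monotonicity to vanishing circulation in [14]. Here, a non-vanishing circulation is estimated along sampled trajectories by harmonic extension, a classical device from the Plateau problem.

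## IV. Theoretical results

All tolerances are collected in the number
$$\kappa:=\Big(\eta+\alpha^2+\frac{\delta+\varepsilon}{\alpha^2}\Big)^{1/4}.$$
An upper bound on $\kappa$ remains valid when $\delta$ decreases while $\alpha,\varepsilon,\eta$ stay fixed.

**Theorem 1.** *Let Assumption 1 hold, let $k\ge3$ and let $w>LM\sin(\pi/k)$. Then*
$$w_k:=w-\tan(\pi/k)\sqrt{L^2M^2-w^2}>0.$$
*For every $0<\chi<\min\{w_k,\ell_1-\ell_0\}$, there is $\kappa_0>0$, depending only on the data, $k$ and $\chi$, with the following property. If $\kappa\le\kappa_0$ and the $\varepsilon$-optimizer is $k$-consistent, then every trajectory of the InfC-feedback with $V(x(0))\le\ell_1-\chi$ satisfies*
$$V(x(t))\le\max\{V(x(0))-(w_k-\chi)t,\ \ell_0\}+\chi,\qquad t\ge0.\tag{6}$$

*Proof.* Positivity of $w_k$ follows by squaring. The first step below treats one sample, the second a whole run of samples, and the third derives (6). Constants in $O(\cdot)$ depend only on the data and $k$.

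**Step 1. Relaxed decay condition**

Put $\nu:=2\sqrt{2\varepsilon}/\alpha=O(\kappa^2)$ and $\Lambda:=L+\nu$. Take $\kappa_0<1$ so small that $2\alpha^2L\Lambda\le\chi/4$ and $LM\delta\le\chi/8$. Call a sample *regular* if
$$\ell_0+\chi/4\le V(x_j)\le\ell_1-\chi/4.$$

Let $v_j:=(x_{j+1}-x_j)/\delta$. By Lemma 1, $|\zeta|\le\Lambda$, so $|y(x_j)-x_j|\le\alpha^2\Lambda$. Also, $|v_j-f(x_j,u_j)|\le L_fM\delta$. At a regular sample, Lemma 1 and (1) therefore give
$$\langle\zeta_j,v_j\rangle\le-w+O(\kappa^2).\tag{7}$$

**Step 2. Decay along a run**

After renumbering, let $x_0,\dots,x_{J-1}$ be consecutive regular samples. Then $x_0,\dots,x_J\in\Omega$. Put $\tau:=J\delta$. Let $p$ be the polygonal path with $p(j\delta)=x_j$, constant outside $[0,\tau]$.

Let $\zeta^\mu$ and $W^\mu$ be the convolutions of $\zeta$ and $V_\alpha$ with a non-negative mollifier of radius $\mu$. For small $\mu$, they are defined on a convex neighborhood of $\mathrm{co}\{x_0,\dots,x_J\}$. Properties (2) and (4) are preserved by translation and averaging, so Lemma 2 applies. With $\sigma:=\alpha^2\kappa$ and $b:=\alpha^2\kappa^2$, it yields, for $0<r<\sigma$,
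$$W^\mu(x_J)-W^\mu(x_0)\le\int_0^\tau\langle\zeta^\mu(X),X_s+cX_r\rangle(s,r)\,ds+O(\kappa)(1+\tau).\tag{8}$$
Here $X$ is the harmonic extension of $p$ described in the Appendix.

At fixed $r$, the functions $X_s$ and $X_r$ are orthogonal in $L^2(\mathbb R)$ and have norms at most $M\sqrt\tau$. Define
$$I_1:=-\frac1\tau\int_0^\tau\langle\zeta^\mu(X),X_s\rangle\,ds,\qquad I_2:=\frac1\tau\int_0^\tau\langle\zeta^\mu(X),X_r\rangle\,ds.$$
Bessel's inequality, applied to $\zeta^\mu(X)\mathbf 1_{[0,\tau]}$, gives $I_1^2+I_2^2\le\Lambda^2M^2$. Hence the integral in (8) is at most $-\tau F(I_1)$, where
$$F(I):=I-c\sqrt{\Lambda^2M^2-I^2}.$$
As $r\to0$, $I_1$ tends to $I^\mu:=-\frac1\tau\int_0^\tau\langle\zeta^\mu(p),\dot p\rangle\,ds$.

Averaging (5) shows that, uniformly for $z\in\mathrm{co}\{x_0,\dots,x_J\}$,
$$\langle\zeta^\mu(z)-\zeta_j,z-x_j\rangle\le\beta|z-x_j|^2+o(1)\quad\text{as }\mu\to0.\tag{9}$$
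Taking $z=p(s)$ with $j\delta<s<(j+1)\delta$ gives
$$\limsup_{\mu\to0}\langle\zeta^\mu(p(s)),v_j\rangle\le\langle\zeta_j,v_j\rangle+\beta M^2\delta.$$
By (7) and Fatou's lemma, $\liminf_{\mu\to0}I^\mu\ge w-O(\kappa)$, which is positive for small $\kappa_0$.

The function $F$ is continuous and increasing on $[0,\Lambda M]$, and $F(w-O(\kappa))\ge w_k-O(\sqrt\kappa)$. Letting $r\to0$, then $\mu\to0$, and using (3) yields
$$V(x_J)\le V(x_0)-w_kJ\delta+O(\sqrt\kappa)(1+J\delta).\tag{10}$$

**Step 3. Reaching the target and staying in it**

Decrease $\kappa_0$ so that the factor $O(\sqrt\kappa)$ in (10) is at most $\chi/4$. It is shown by induction that
$$V(x_j)\le\max\{V(x(0))-(w_k-\chi)j\delta,\ \ell_0\}+\tfrac34\chi.$$
Suppose this holds for all earlier indices. Then each earlier sample either is regular or has $V<\ell_0+\chi/4$.

If all of them are regular, (10) gives the claim. Otherwise, let $x_{i-1}$ be the last one that is not. Then $V(x_i)\le\ell_0+3\chi/8$, and (10), applied from $x_i$ if $i<j$, gives $V(x_j)\le\ell_0+5\chi/8$.

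Passing to times between samples adds at most $(LM+w)\delta\le\chi/4$. This proves (6). ∎

**Remark 1.** Let $V$ be a proper, locally Lipschitz CLF, and let $f$ be locally Lipschitz in $x$, uniformly in $u$. Choose an open ball $\Omega\supset\{V\le\ell_1\}$ and a level $\ell_2>1+\sup_\Omega V$. Replace $V$ by $\min\{V,\ell_2\}$, and compose $f$ with the projection of the state onto a closed ball containing $\{V\le\ell_2\}$. Assumption 1 then holds. For $\varepsilon\le1$, neither the optimizers on $\Omega$ nor the trajectories in (6) change. Thus (6) expresses semi-global practical stabilization, with a reaching time independent of $\delta$.

The next theorem shows that the threshold cannot be lowered. The normalization $L=M=1$ amounts to rescaling $V$ and time.

**Theorem 2.** *Let $k\ge2$ and $0<w<\sin(\pi/k)$. There is $\ell_1\ge11$ such that the following holds for every $\eta\in(0,1]$, with $N:=\lceil(8/\eta)^{k/2}\rceil$ and $n:=2N+1$.*

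*There are a convex body $\mathbb U\subset\mathbb R^n$, a global semiconcave CLF $V$ for $\dot x=u\in\mathbb U$, and constants $\varepsilon_0,c_0>0$, with these properties:*

1. *Assumption 1 holds with $L=M=1$, $L_f=0$, $\ell_0=2$ and the given $w,\ell_1$.*
2. *For all $\alpha\in(0,1)$ and $\varepsilon\in(0,\varepsilon_0]$, there are a $k$-consistent $\varepsilon$-optimizer on $\mathbb R^n$, a static control law satisfying (1), and a non-empty open set of initial states, such that for every $\delta\le c_0\varepsilon$ the trajectories from this set satisfy*
$$\ell_1-3\le V(x(t))\le\ell_1-2\qquad\text{for all }t\ge0.$$

*For $k=2$, one may instead take $n=3$, $\mathbb U=\mathcal B_1$ and the same $V$ for all $\eta$.*

*Proof.* A small vortex is placed at a local maximum of $V$. The input set is shaped so that following the vortex is $\eta$-optimal.

**Step 1. A loop and the input set**

Identify $\mathbb R^n$ with $\mathbb C^N\times\mathbb R$, and define
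$$B(p_1,\dots,p_N,p_*):=\big(e^{-\mathrm i\theta}p_1,\ \tfrac12e^{-\mathrm i\theta}p_2,\ \dots,\ \tfrac1Ne^{-\mathrm i\theta}p_N,\ 0\big).\tag{11}$$

Expand $1-(1-q)^{2/k}=\sum_{l\ge1}\pi_lq^l$. The coefficients are non-negative and sum to one (they form the Sibuya distribution). Their tail is
$$\sum_{l>N}\pi_l=\prod_{l=1}^N\Big(1-\frac2{kl}\Big)\le N^{-2/k}\le\frac\eta8.$$
Add this tail to $\pi_1$, and denote the resulting first $N$ weights by $b_1,\dots,b_N$. On $|q|=1$, the polynomial $\sum b_lq^l$ differs from $1-(1-q)^{2/k}$ by at most $\eta/4$. Put
$$\xi(s):=\big(\sqrt{b_1}e^{\mathrm is},\dots,\sqrt{b_N}e^{\mathrm iNs},0\big),\qquad z(s):=B\xi(s).$$
Then $z'=\mathrm ie^{-\mathrm i\theta}\xi$, $|\xi|=|z'|=1$, $|z|\le1$ and $|z''|\le N$. With $q:=e^{\mathrm i(s'-s)}$,
$$\langle\xi(s'),z'(s)\rangle=\operatorname{Im}\Big(e^{\mathrm i\theta}\sum_lb_lq^l\Big).$$
The number $e^{\mathrm i\theta}(1-q)^{2/k}$ is zero or has argument in $[0,2\theta]\subset[0,\pi]$, so its imaginary part is non-negative. Therefore, for all $s,s'$,
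$$\langle\xi(s),z'(s)\rangle=\sin\theta,\qquad\langle\xi(s'),z'(s)\rangle\le\sin\theta+\eta/4.\tag{12}$$

Define
$$\mathbb U:=\{u\in\mathcal B_1:\ \langle\xi(s),u\rangle\le\sin\theta+\eta/2\ \text{ for all }s\}\supset\mathcal B_{\sin\theta}.$$
For $k=2$, the tail vanishes already at $N=1$, and $\mathbb U=\mathcal B_1$. The remaining steps then work with $N=1$.

**Step 2. The CLF**

Put $\lambda:=w/\sin\theta<1$, $m:=\sqrt{1-\lambda^2}/\lambda$ and $\ell_1:=11e^{\pi/m}$. Fix $a\in\mathbb R^n$ with $|a|=\ell_1$. Let $e(x):=(x-a)/|x-a|$, with $e(a)$ any unit vector. Consider the compact set
$$\Gamma:=\{a\}\cup\Big\{q:\ 0<|q-a|\le\ell_1,\ \ \angle(q-a,-a)\le m\ln\frac{\ell_1}{|q-a|}\Big\}.$$
It contains $\mathcal B_{11}(a)$, and its only point at distance $\ell_1$ from $a$ is the origin.

Every $q\in\Gamma\setminus\{0\}$ is the start of a unit-speed curve in $\Gamma$ along which $|q-a|$ grows at rate at least $\lambda$. If $q=a$ or the angle is zero, move straight toward the origin. Otherwise, increase the distance at rate $\lambda$ and decrease the angle at rate $m\lambda/|q-a|$.

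Let $H(d):=|d|^2/8$ for $|d|\le4$ and $H(d):=|d|-2$ otherwise. Define
$$V(x):=\min_{q\in\Gamma}\big(\ell_1-|q-a|+H(x-q)\big).$$
This function is $1$-Lipschitz, proper and positive-definite, and $|x|^2/8-V$ is convex. Since $H(d)\ge|d|-2$,
$$V(x)\ge\ell_1-2-|x-a|,\quad\text{with equality on }\mathcal B_7(a).\tag{13}$$
Equality is attained at $q=x+4e(x)$.

Let $q$ be a minimizer at $x$, and put $g:=\nabla H(x-q)$. Then $D_\vartheta V(x)\le\langle g,\vartheta\rangle$. If $q\ne0$, varying $q$ along the above curve gives $|g|\ge\lambda$. If $q=0$, then $|g|=\min\{1,|x|/4\}$.

Since $\mathbb U\supset\mathcal B_{\sin\theta}$, $V$ is a global CLF with decay rate at least $\sin\theta\cdot\min\{\lambda,|x|/4\}$. Moreover, $V\le H$, so $V(x)\ge2$ implies $|x|\ge4$. This proves property 1.

**Step 3. The optimizer**

Let $y_0$ be an exact optimizer, and put $\zeta^0:=\beta(x-y_0)$. By (13), on $\mathcal B_6(a)$ one has
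$$V_\alpha(x)=\ell_1-2-\alpha^2/2-|x-a|,$$
and $y_0$ is chosen there as $x+\alpha^2e(x)$.

Let $T$ be the map from Lemma 3. Put $\rho:=\varepsilon/2$ and $T_\rho(x):=T((x-a)/\rho)$. Fix a smooth $\psi:\mathbb R^n\to[0,1]$ equal to one on $\mathcal B_1(a)$ and to zero outside $\mathcal B_2(a)$. Define
$$y:=y_0+\alpha^2\psi\,(T_\rho-e).$$
In this step, constants in $O(\cdot)$ may depend on $N$ and $k$, but not on $\alpha$.

*Accuracy.* Outside $\mathcal B_2(a)$, the optimizer is exact. Inside, $y=x+\alpha^2\tilde T$ with $\tilde T:=\psi T_\rho+(1-\psi)e\in\mathcal B_1$. From (13), the inequality $|y-a|\ge\langle y-a,\tilde T\rangle$ and Lemma 3(i),(iii),
$$\varphi(x,y)-V_\alpha(x)\le|x-a|-\langle x-a,\tilde T\rangle+\tfrac{\alpha^2}2(1-|\tilde T|^2)\le\rho+O(\rho^2).$$
Here $1-|\tilde T|^2=\psi(1-\psi)|T_\rho-e|^2$ was used. For small $\varepsilon_0\le1$, the error is at most $\varepsilon$.

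*Consistency.* With $P:=(1-\psi)(T_\rho-e)$, write
$$\beta y=\big[\tfrac12x-\zeta^0-e\big]+T_\rho+\big[(\beta-\tfrac12)x-P\big].\tag{14}$$
It suffices to check (4) for each term. For $T_\rho$, this is Lemma 3(i).

For the first term, consider $\Psi(x):=|x|^2/4-V_\alpha(x)-|x-a|$. On $\mathcal B_6(a)$, it is a convex quadratic. For $|x-a|>4$, it is the sum of $|x|^2/8-V_\alpha$, which is convex by the formula preceding (3), and $|x|^2/8-|x-a|$, whose Hessian is positive semidefinite. Hence $\Psi$ is locally convex, and so convex. By (2) with $\varepsilon=0$, the first bracket in (14) is a subgradient of $\Psi$. It therefore satisfies (4).

For the last term, $P$ is $O(\rho)$-Lipschitz by Lemma 3(iii). With $d_i:=z_i-z_{i+1}$, one has $\sum\langle z_i,d_i\rangle=\frac12\sum|d_i|^2$. The sum in (4) is thus at least
$$\tfrac14\sum|d_i|^2-\sum\langle P(z_i)-P(z_1),d_i\rangle\ge\big(\tfrac14-k\operatorname{Lip}P\big)\sum|d_i|^2.$$
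This is non-negative for small $\varepsilon_0$.

**Step 4. The trap**

By Lemma 3(ii) and compactness, there is $d\in(0,\eta/8]$ such that $|p-z(s)|\le d$ implies $|T(p)-\xi(s)|\le\eta/8$. Consider the tube
$$\mathcal T:=\{a+\rho p:\ |p-z(s)|\le d\text{ for some }s\}\subset\mathcal B_1(a).$$
On this tube, $\zeta=-T(p)$. At each of its points, fix one such $s$ and apply
$$u:=(1-\eta/8)z'(s)-(p-z(s)).$$
Elsewhere, solve (1) exactly. By (12), $u\in\mathbb U$ and
$$\langle T(p),u\rangle\ge\sin\theta-\tfrac38\eta,\qquad\max_{u'\in\mathbb U}\langle T(p),u'\rangle\le\sin\theta+\tfrac58\eta.$$
So (1) holds. For $0\le h\le2d/N$,
$$\big|p+hu-z\big(s+(1-\eta/8)h\big)\big|\le(1-h)d+\tfrac12Nh^2\le d.$$
Consequently, if $\delta\le2d\rho/N=d\varepsilon/N$, a trajectory starting in $\mathcal T$ never leaves it. By (13), property 2 holds with $c_0:=d/N$. ∎

**Remark 2.** For any optimizer, (2) and (7) give
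$$V_\alpha(x_{j+1})\le V_\alpha(x_j)-(w-O(\kappa))\delta+\varepsilon$$
at regular samples. This is the argument of [3]. It shows that $\varepsilon\le w\delta/2$ suffices for stabilization when $\kappa$ is small. In Theorem 2, stabilization fails at $\varepsilon=\delta/c_0$. For these systems, with small fixed $\eta$ and $\alpha$, the admissible error is therefore exactly of order $\delta$.

The input set in Theorem 2 is adapted to the vortex. For driftless systems with inputs in a ball, three-point consistency already excludes such traps.

**Theorem 3.** *Let Assumption 1 hold with $f(x,u)=G(x)u$ and with $\mathbb U$ the Euclidean unit ball. Then, for every $w>0$, the conclusion of Theorem 1 holds for $3$-consistent optimizers, with $w$ in place of $w_k$.*

*Proof.* Steps 1 and 3 of the proof of Theorem 1 are unchanged. It remains to prove (10) with $w$ in place of $w_k$, for a run of regular samples $x_0,\dots,x_{J-1}$. Here $c=\sqrt3$.

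**Step 1. Slow variation of the control**

For $j<J$, put $g_j:=-G(x_j)^\top\zeta_j$. By (7), $w/2\le|g_j|\le\Lambda M$ for small $\kappa_0$. By (1), $\langle g_j,u_j\rangle\ge|g_j|-O(\kappa^4)$. Since $|u_j|\le1$, it follows that $|g_j|u_j=g_j+O(\kappa^2)$, and hence
$$|g_j|v_j=G(x_j)g_j+O(\kappa^2).\tag{15}$$

By (5), $\langle\zeta_{j+1}-\zeta_j,v_j\rangle\le\beta M^2\delta$. Together with (15), this gives $\langle g_{j+1}-g_j,g_j\rangle\ge-O(\kappa^2)$ for $j<J-1$. Equivalently,
$$|g_{j+1}-g_j|^2\le|g_{j+1}|^2-|g_j|^2+O(\kappa^2).$$
Summation yields $\sum|g_{j+1}-g_j|^2=O(1+J\kappa^2)$.

Let $p$ now traverse the edge from $x_j$ to $x_{j+1}$ in time $\delta/|g_j|$. Its speed is at most $\Lambda M^2$, and its total duration $\tau$ is comparable to $J\delta$. Lemma 2, with $\Lambda M^2$ in place of $M$, again gives (8).

By (15), the squared jumps of $\dot p$, including those at $0$ and $\tau$, sum to $O(1+J\kappa^2)$. Fix $r:=\delta/\sqrt\kappa<\sigma$. An interval of length at most $r$ contains $O(\kappa^{-1/2})$ jumps. The Cauchy–Schwarz inequality then gives, for $0\le h\le r$,
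$$\|\dot p(\cdot+h)-\dot p\|^2=O\big(\kappa^{-1/2}r(1+J\kappa^2)\big)=O(\kappa(1+\tau)).\tag{16}$$

**Step 2. Return to the sample values**

Write $\approx$ for equality up to $O(\sqrt{\kappa(1+\tau)})$ in $L^2(0,\tau)$. Pairing such an error with a bounded function costs $O(\sqrt\kappa)(1+\tau)$. Define
$$Y(s,h):=(X_s+cX_r)(s+h/c,h)=c\,\partial_h\big[X(s+h/c,h)\big].$$
By (18), $Y(\cdot,h)$ is obtained from $\dot p$ by a bounded Fourier multiplier whose $h$-derivative is $O(|\omega|)$. For $h\le r$, this multiplier differs from $1+\mathrm ic\tanh(\omega\sigma)$ by $O(\min\{1,|\omega|r\})$. Furthermore,
$$\min\{1,\omega^2r^2\}=O\Big(\frac1r\int_0^r|e^{\mathrm i\omega h}-1|^2dh\Big).$$
Let $\mathcal K$ be the operator with multiplier $\mathrm i\tanh(\omega\sigma)$. Plancherel's theorem and (16) give $Y(\cdot,h)\approx\dot p+c\mathcal K\dot p$, uniformly for $0<h\le r$.

Let $\bar x,\bar\zeta,\bar g$ equal $x_j,\zeta_j,g_j$ while $p$ is on edge $j$, and zero outside $[0,\tau]$. Put $z(s):=X(s+r/c,r)$ and $\Delta:=c(z-\bar x)/r$. Averaging $Y$ over $h\in(0,r)$ and using $|p-\bar x|/r=O(\sqrt\kappa)$ on $[0,\tau]$ gives
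$$\Delta\approx Y(\cdot,r)\approx\dot p+c\mathcal K\dot p.$$

The integral in (8) equals the integral of $\langle\zeta^\mu(z),Y(\cdot,r)\rangle$ over $[-r/c,\tau-r/c]$. Shifting this interval to $[0,\tau]$ costs $O(\sqrt{r\tau})$. Next, replace $Y(\cdot,r)$ by $\Delta$. By (9),
$$\langle\zeta^\mu(z)-\bar\zeta,\Delta\rangle\le(\beta r/c)|\Delta|^2+o(1),$$
where $\beta r\le\kappa$ and $\int_0^\tau|\Delta|^2ds=O(1+\tau)$. Letting $\mu\to0$ yields
$$V_\alpha(x_J)-V_\alpha(x_0)\le\int_0^\tau\langle\bar\zeta,\dot p\rangle\,ds+c\int_0^\tau\langle\bar\zeta,\mathcal K\dot p\rangle\,ds+O(\sqrt\kappa)(1+\tau).\tag{17}$$

**Step 3. Cancellation of the rotational term**

The operator $\mathcal K$ is skew-adjoint and has norm at most one. It is the principal-value convolution with $-1/(2\sigma\sinh(\pi s/2\sigma))$. This kernel, multiplied by $|s|$, has $L^1$ norm $O(\sigma)$. Since $G\circ p$ is Lipschitz,
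$$\mathcal K(G(p)\bar g)=G(p)\mathcal K\bar g+O(\sigma)$$
almost everywhere.

On $[0,\tau]$, one has $\dot p=G(p)\bar g+O(\kappa^2)$ by (15), and $G(p)^\top\bar\zeta=-\bar g+O(\delta)$. Therefore
$$\int_0^\tau\langle\bar\zeta,\mathcal K\dot p\rangle\,ds=-\int_{\mathbb R}\langle\bar g,\mathcal K\bar g\rangle\,ds+O(\kappa\tau)=O(\kappa\tau).$$

The first integral in (17) equals $\delta\sum_j\langle\zeta_j,v_j\rangle$, which is at most $-(w-O(\kappa^2))J\delta$ by (7). Together with (3), this gives (10) with $w$ in place of $w_k$. ∎

## V. Discussion

For tolerances chosen from the data alone, Theorems 1 and 2 locate the critical order of consistency at $\pi/\arcsin(w/LM)$. Larger orders allow a fixed accuracy under arbitrarily fast sampling. For smaller orders, a routine may be arbitrarily accurate, pass every $k$-point test, and still trap the state.

Theorem 2 does not contradict [3], where the accuracy is selected after the sampling period. The uniform differentiability assumption of [3] is not used here, and the non-smooth CLF of Theorem 2 does not satisfy it.

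Some routines are consistent of every order. One example is exhaustive search over a fixed finite set of candidates. It replaces $V_\alpha$ by a minimum of finitely many quadratics, as in the patchy constructions of [15]. More generally, a monotone map with finite range on a convex set is cyclically monotone [16]. For a routine with finitely many possible outputs, the pairwise test therefore suffices, and Theorem 1 applies at every $w>0$ by taking $k$ large.

Two questions are not settled here. The first is the boundary case $w=LM\sin(\pi/k)$. The second is whether, for general systems and $k\ge3$, the threshold can be lowered if $\eta$ may depend on the dimension.

## VI. Case study

Consider the nonholonomic integrator $\dot x=(u_1,\ u_2,\ x_1u_2-x_2u_1)^\top$, which is simulated in [3] with a CLF from [17] and inputs in $[-1,1]^2$. This square lies in $\mathcal B_{\sqrt2}$, and the Dini derivative is positively homogeneous in the direction. Any CLF for the square is thus a CLF for the unit disc, with its decay rate divided by $\sqrt2$.

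If (1) is solved over the disc, Theorem 3 and Remark 1 apply. For given starting and target balls, one sufficiently accurate $3$-consistent optimizer then stabilizes the system at all sufficiently small sampling periods.

The role of the third test point can be seen in the three-dimensional example of Theorem 2. On the unit circle of $\mathbb C\times\{0\}$, it has $T(p)=\mathrm ip$. At three equally spaced points of the corresponding circle of radius $\rho$ around $a$, taken counterclockwise, the sum in (4) equals
$$\tfrac92\rho^2-\tfrac{3\sqrt3}2\alpha^2\rho.$$
This is negative for $\rho<\alpha^2/\sqrt3$. Three evaluations thus reveal an inconsistency which no pair of evaluations shows.

## VII. Conclusion

This work examined whether the optimization error in an inf-convolution feedback must decrease with the sampling period. For $k$-consistent optimizers and dimension-independent tolerances, the answer changes at $w/(LM)=\sin(\pi/k)$. Above this value, a fixed accuracy suffices. Below it, an error of order $\delta$ may be required. For driftless systems with inputs in a Euclidean ball, three-point consistency is sufficient, and two-point consistency in general is not.

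## Appendix

The first lemma is a standard perturbation argument in the manner of [18].

**Lemma 1.** *Let Assumption 1 hold, let $y$ be an $\varepsilon$-optimizer, and put $\nu:=2\sqrt{2\varepsilon}/\alpha$ and $\Lambda:=L+\nu$. Then $|\zeta|\le\Lambda$ on $\Omega$. If $\ell_0+2\alpha^2L\Lambda\le V(x)\le\ell_1-2\alpha^2L\Lambda$, then*
$$\min_{u\in\mathbb U}\langle\zeta(x),f(y(x),u)\rangle\le-w+(M+LL_f)\nu.$$

*Proof.* Write $y=y(x)$ and $\zeta=\zeta(x)$. Let $y'$ minimize $z\mapsto\varphi(x,z)+\frac\beta2|z-y|^2$. Comparison with $z=y$ gives $\frac\beta2|y'-y|^2\le\varepsilon$, that is, $|y'-y|\le\alpha^2\nu/2$.

By minimality, $\zeta':=\zeta+2\beta(y-y')$ satisfies $\langle\zeta',\vartheta\rangle\le D_\vartheta V(y')$ for all $\vartheta$. Hence $|\zeta'|\le L$. As $|\zeta-\zeta'|\le\nu$, the first claim follows.

Since $|y'-x|\le2\alpha^2\Lambda$, the assumption on $V(x)$ makes (Dec) applicable at $y'$. A linear function has the same infimum over a set and over its closed convex hull, so $\min_u\langle\zeta',f(y',u)\rangle\le-w$. Replacing $(\zeta',y')$ by $(\zeta,y)$ costs at most $M\nu+LL_f\alpha^2\nu/2$. ∎

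**Harmonic extension.** Let $p:\mathbb R\to\mathbb R^n$ be $M$-Lipschitz and constant on each side of $[0,\tau]$. Let $X(s,r)$ be the bounded harmonic function on the strip $0<r<2\sigma$ that equals $p(s)$ on both edges.

By the Poisson formula, $X(\cdot,r)$ is the convolution of $p$ with an even probability density. Its Fourier transform is $\cosh(\omega(\sigma-r))/\cosh(\omega\sigma)$, so its variance is $\sigma^2-(\sigma-r)^2$. Thus $X$ takes values in the convex hull of the path, and
$$|X-p|\le M\sigma,\qquad|X_s|\le M,\qquad X_r(\cdot,\sigma)=0.$$
As $r\to0$, $X\to p$ uniformly and $X_s\to\dot p$ in $L^2$. Moreover,
$$\widehat{X_s}=\frac{\cosh(\omega(\sigma-r))}{\cosh(\omega\sigma)}\,\widehat{\dot p},\qquad\widehat{X_r}=\mathrm i\,\frac{\sinh(\omega(\sigma-r))}{\cosh(\omega\sigma)}\,\widehat{\dot p}.\tag{18}$$
One multiplier is real, the other is imaginary, and both have modulus at most one. Hence the real functions $X_s(\cdot,r)$ and $X_r(\cdot,r)$ are orthogonal in $L^2(\mathbb R)$ and have norms at most $M\sqrt\tau$.

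**Lemma 2.** *Let $k\ge3$, and let $\zeta$ be smooth with $|\zeta|\le\Lambda$ on an open convex set containing the path $p$. Suppose that $\beta x-\zeta(x)$ is $k$-cyclically monotone there. Let $W$ be $\Lambda$-Lipschitz and satisfy (2) on this set in place of $V_\alpha$. Then, for $0<b\le\sigma$ and $0<r<\sigma$,*
$$W(p(\tau))-W(p(0))\le\int_0^\tau\langle\zeta(X),X_s+cX_r\rangle(s,r)\,ds+\Big(\frac\varepsilon b+\frac{\Lambda Mb}\sigma+4\beta M^2\sigma\Big)\tau+11\Lambda M\sigma.$$

*Proof.* First, Asplund's sector condition [12] is derived. Put $A:=\beta I-D\zeta(x)$. For vectors $v,v'$, apply (4) to the points $x+h(v\cos2i\theta+v'\sin2i\theta)$, $i=1,\dots,k$. Dividing by $kh^2/2$ and letting $h\to0$ gives
$$\sin2\theta\,\big(\langle Av,v'\rangle-\langle Av',v\rangle\big)\le(1-\cos2\theta)\big(\langle Av,v\rangle+\langle Av',v'\rangle\big).$$

Take $x=X$, $v=X_s$, $v'=X_r$, and put $Z:=\zeta(X)$. Then
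$$\langle Z_r,X_s\rangle-\langle Z_s,X_r\rangle+c\big(\langle Z_s,X_s\rangle+\langle Z_r,X_r\rangle\big)\le c\beta\big(|X_s|^2+|X_r|^2\big).\tag{19}$$
Since $X$ is harmonic, the left side equals
$$\partial_r\langle Z,X_s+cX_r\rangle+\partial_s\langle Z,cX_s-X_r\rangle.$$

The interior gradient estimate for the harmonic function $X_s$ gives $|X_{rr}|=|X_{ss}|\le2M/r$ for $r\le\sigma$. Therefore $|X_r|\le2M\ln(\sigma/r)$ and $\int_0^\sigma|X_r|\,dr\le2M\sigma$.

Integrate (19) over $[0,\tau]\times[r,\sigma]$. The two vertical sides contribute at most $2(c+2)\Lambda M\sigma\le8\Lambda M\sigma$. With $q:=X(\cdot,\sigma)$, it follows that
$$\int_0^\tau\langle\zeta(q),q'\rangle\,ds\le\int_0^\tau\langle Z,X_s+cX_r\rangle(s,r)\,ds+2c\beta M^2\sigma\tau+8\Lambda M\sigma.\tag{20}$$

Next, $|q'|\le M$ and $|q''|\le2M/\sigma$, so (2) gives
$$\frac{W(q(s+b))-W(q(s))}b\le\langle\zeta(q(s)),q'(s)\rangle+\frac\varepsilon b+\frac{\Lambda Mb}\sigma+\frac{\beta M^2b}2.$$
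The integral of the left side over $[0,\tau]$ equals
$$\frac1b\int_\tau^{\tau+b}W(q)\,ds-\frac1b\int_0^bW(q)\,ds\ \ge\ W(p(\tau))-W(p(0))-3\Lambda M\sigma.$$
Combining this with (20) and $2c+\frac12\le4$ proves the lemma. ∎

**Lemma 3.** *Let $B$ be given by (11). There is a map $T$ from $\mathbb R^n$ to the unit sphere with the following properties:*

*(i) $T$ is $k$-cyclically monotone, and $|p|-\langle p,T(p)\rangle\le1$.*

*(ii) If $\xi\in\mathbb C^N\times\{0\}$ is a unit vector and $p\to B\xi$, then $T(p)\to\xi$.*

*(iii) For small $\rho$, the map $T(x/\rho)-x/|x|$ is smooth on $|x|\ge1$. It and its derivative are uniformly $O(\rho)$ there.*

*Proof.* The value $T=T(p)$ is chosen as a unit vector satisfying
$$p=BT+\mu T\quad\text{for some }\mu\ge0.\tag{21}$$
To see that one exists, write $p=(p',p_*)$ and let $B'$ be the invertible block of $B$. For $\mu>0$, the norm $|(B+\mu)^{-1}p|$ is continuous, and it vanishes as $\mu\to\infty$. As $\mu\to0$, it tends to infinity if $p_*\ne0$, and to $|B'^{-1}p'|$ otherwise. If this limit exceeds one, a suitable $\mu>0$ exists. If not, take $\mu=0$ and
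$$T=\Big(B'^{-1}p',\ \sqrt{1-|B'^{-1}p'|^2}\Big).$$

(i) For a cycle of $k$ points $p^i$ with values $T^i$ and multipliers $\mu_i$,
$$\sum_i\langle T^i,p^i-p^{i+1}\rangle=\sum_i\langle BT^i,T^i-T^{i-1}\rangle+\sum_i\mu_i\big(1-\langle T^i,T^{i-1}\rangle\big).$$
The last sum is non-negative. The first sum on the right is diagonalized by the discrete Fourier transform in $i$. In the $l$-th complex coordinate, the mode $j\in\{0,\dots,k-1\}$ has the coefficient
$$\tfrac1l\operatorname{Re}\big(e^{-\mathrm i\theta}(1-e^{2\mathrm ij\theta})\big)=\tfrac2l\sin(j\theta)\sin((j-1)\theta)\ge0.$$
This proves $k$-cyclic monotonicity. Finally, $|BT|\le1$ and $\langle BT,T\rangle\ge0$, so (21) gives $|p|\le1+\mu$ and $\langle p,T\rangle\ge\mu$.

(ii) The multipliers satisfy $\mu\le|p|+1$. Any limit point $\tilde\xi$ of $T(p)$ is therefore a unit vector with $B\xi=(B+\mu)\tilde\xi$ for some $\mu\ge0$. The diagonal entries of $B$ have non-negative real parts, so $\mu>0$ would force $|\tilde\xi|<1$. Hence $\mu=0$, and $\tilde\xi$ has the same complex coordinates as $\xi$. Both are unit vectors, so $\tilde\xi=\xi$.

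(iii) Put $e:=x/|x|$ and $h:=\rho/|x|$. Equation (21) becomes $e=(hB+\mu')T$ with $|\mu'-1|\le h$. At $(h,\mu')=(0,1)$, the derivative of $|(hB+\mu')^{-1}e|$ with respect to $\mu'$ is $-1$.

By the implicit function theorem and compactness of the sphere, $T$ is a smooth function of $(e,h)$ for small $h$, equal to $e$ at $h=0$. Thus $T-e=hS(e,h)$ with $S$ smooth, which gives both bounds. ∎
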